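# Open Loop Planning from Returns Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study open-loop planning in a stochastic and discounted environment when the simulator reports only the discounted return of each episode. Let $d$ be the near-optimality dimension. A planner that sees every reward achieves simple regret of order $n^{-1/\max(2,d)}$, whereas the best known guarantee from returns, given by bandit algorithms, is $n^{-1/(d+2)}$. We ask whether this gap is due to the algorithms or to the feedback. For rewards on a finite grid, the answer depends on the arithmetic of the discount factor $\gamma$. The bandit rate is optimal on fine enough grids when $\gamma$ is rational or lies outside a set of Hausdorff dimension zero. However, when $1/\gamma$ is an irrational Pisot number (such as the golden ratio) or a Salem number, a new algorithm attains the full-observation rate on every grid, up to a factor $n^{o(1)}$. This algorithm, FOLP (Fourier Open Loop Planning), compares plans through the phases of empirical characteristic functions. Finally, for Bernoulli rewards and a set of discount factors of positive measure, the minimax rate lies strictly between the two classical ones.

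## 1 Introduction

We work with the environments of Bubeck and Munos (2010). There is a set $A=\{1,\dots,K\}$ of $K\ge2$ actions, and each nonempty finite sequence of actions $a$ carries a distribution $\nu(a)$ on $[0,1]$ with mean $\mu(a)$. A *plan* $u\in A^\infty$ produces independent rewards $Y_t\sim\nu(u_{1:t})$. Its *return* and its *value* are
$$R=\sum_{t\ge1}\gamma^tY_t,\qquad v(u)=\sum_{t\ge1}\gamma^t\mu(u_{1:t}).$$
Let $V(a)$ be the largest value of a plan starting with $a$, and let $V$ be the largest value overall. After $n$ episodes the agent recommends a first action $a(n)$ and incurs the **simple regret** $r_n=V-V(a(n))$. Our protocol, given in Figure 1, hides the individual rewards and reveals only $R$.

> **Planning from returns.**
>
> Known to the agent: $\gamma$, $K$, $n$. Unknown: the distributions $\nu(a)$.
>
> In each of $n$ episodes:
>
> (1) The agent selects a plan $u\in A^\infty$.
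>
> (2) The environment draws independent rewards $Y_t\sim\nu(u_{1:t})$ and reveals $R=\sum_t\gamma^tY_t$.
>
> The agent then recommends $a(n)\in A$.

Figure 1: The protocol. Episodes of length $O(\log n)$ are enough, see Remark 2.

Suppose that the near-optimal sequences have branching factor $\kappa$, and put $d=\log\kappa/\log(1/\gamma)$. The OLOP algorithm of Bubeck and Munos (2010) reads every reward and has regret $n^{-1/\max(2,d)+o(1)}$. In their Section 4, the same authors treat the plans as the arms of a bandit and apply the Zooming Algorithm (Kleinberg et al., 2008) or HOO (Bubeck et al., 2011). These methods need only the returns, and they give $n^{-1/(d+2)+o(1)}$. The advantage of OLOP is that it pools the early rewards of all episodes with a common prefix.

This comparison leaves a question: *can an agent that sees only returns plan as fast as OLOP?*

The interesting case is that of discrete rewards. Call an environment **$q$-discrete** if its rewards lie in $\{0,1/q,\dots,1\}$, so that $q=1$ means Bernoulli rewards. If $\gamma<1/(q+1)$, the rewards can be read off the return as digits and OLOP applies. For larger $\gamma$, different reward sequences give the same return, and the answer changes with the arithmetic of $\gamma$.

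- **No**, if $q$ is large enough and $\gamma$ is rational or lies outside a set of Hausdorff dimension zero. The rate $n^{-1/(d+2)}$ is then optimal. For almost every $\gamma\ge0.96$ this already holds with Bernoulli rewards.
- **Yes**, for every $q$, if $1/\gamma$ is an irrational Pisot number or a Salem number.
- **In part**, for Bernoulli rewards, $K\ge4$, and all $\gamma\in(1/2,1/\sqrt3)$ outside a set of dimension zero. The minimax rate is polynomially better than that of HOO and polynomially worse than that of OLOP.

Recall that a real algebraic integer $\beta>1$ is a *Pisot number* if its other conjugates lie in the open unit disc. It is a *Salem number* if they lie in the closed disc and at least one lies on the circle.

All our upper bounds come from one algorithm, which uses neither $q$, nor $\kappa$, nor any arithmetic information about $\gamma$. To our knowledge, they are the first improvements on the bandit exponent for this feedback outside the case where the rewards can be decoded.

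**Outline.** Section 2 states the lower bounds. Section 3 presents FOLP and its guarantees. Section 4 discusses related work and open questions. All proofs are in the Appendix.

**Notations.** We write
$$\beta=\frac1\gamma,\qquad M=\frac{\gamma}{1-\gamma},\qquad\varepsilon_h=M\gamma^h,\qquad D=\frac{\log K}{\log\beta},\qquad e(x)=\exp(2\pi ix),$$
and $\|x\|$ is the distance from $x$ to $\mathbb Z$. The notation $\tilde O$ hides powers of $\log n$. Let
$$\mathcal I_h=\{a\in A^h:V(a)\ge V-4\varepsilon_h\},\qquad\kappa=\limsup_{h\to\infty}|\mathcal I_h|^{1/h}.$$
This is the branching factor $\kappa_2$ of Bubeck and Munos (2010). Indeed the constant 4 is immaterial, since the ancestor $j$ levels above an element of $\mathcal I_h$ is $2\varepsilon_{h-j}$-optimal once $\gamma^j\le1/2$.

Let $\mathcal E(d,B)$ be the set of environments with $|\mathcal I_h|\le B\beta^{dh}$ for all $h\ge0$, and let $\mathcal E_q(d,B)$ be its $q$-discrete part. Every environment belongs to $\mathcal E(D,1)$. For any $d>\log\kappa/\log\beta$, it also belongs to $\mathcal E(d,B)$ for some $B$.

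## 2 Lower bounds

### 2.1 When the bandit rate is optimal

If the random rewards add up to a smooth noise, then a bonus at depth $H$ shifts a smooth density by about $\gamma^H$. Detecting it costs about $\gamma^{-2H}$ episodes at each of its possible locations. Discrete rewards can produce such a noise for most discount factors.

**Theorem 1** *For all $\gamma$, $K$ and $q$ there is a constant $B$ such that, for each $d\in[0,D]$, any agent satisfies*
$$\sup_{\mathcal E_q(d,B)}\mathbb Er_n=\Omega\big(n^{-1/\max(2,d)}\big).\tag{1}$$
*Moreover,*
$$\sup_{\mathcal E_q(d,B)}\mathbb Er_n=\Omega\big(n^{-1/(d+2)}\big)\tag{2}$$
*in each of the following cases:*

*(a) $\gamma$ is rational with denominator $\ell$, and $q\ge3\ell-2$;*

*(b) $\gamma$ lies outside a fixed set of Hausdorff dimension zero, and $q\ge q_0(\gamma)$;*

*(c) $q\ge1$, and either $\gamma=2^{-1/k}$ for an integer $k\ge4$, or $\gamma\in[0.96,1)$ lies outside a fixed set of Lebesgue measure zero.*

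**Remark 1** *If rewards may have continuous distributions, then (2) holds for every $\gamma$. It suffices to give the first reward a smooth density in the same construction.*

### 2.2 Bernoulli rewards

Below $\gamma=1/2$, hiding Bernoulli rewards costs nothing. Above this value there is typically a polynomial price whenever $D\ge2$.

**Theorem 2** *For every $\gamma\in(1/2,1)$ outside a set of Hausdorff dimension zero, there is $c(\gamma)>0$ such that any agent satisfies*
$$\sup_{\mathcal E_1(D,1)}\mathbb Er_n=\Omega\big(n^{-1/(D+c(\gamma))}\big).$$

## 3 FOLP (Fourier Open Loop Planning)

Consider two plans $u,u'$ with a common prefix $a\in A^h$. Their rescaled returns $\beta^hR$ have the laws of $S+T$ and $S+T'$. The prefix sum $S=\sum_{t\le h}\beta^{h-t}Y_t$ is independent of the tails $T,T'\in[0,M]$, and
$$v(u)-v(u')=\gamma^h(\mathbb ET-\mathbb ET').$$
Empirical means estimate this difference poorly, because $S$ fluctuates on the scale $\beta^h$. On the Fourier side, however, $S$ contributes the same factor to both plans, namely
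$$\Phi_a(x)=\prod_{t=1}^h\mathbb E\,e(x\beta^{h-t}Y_t),\qquad Y_t\sim\nu(a_{1:t}).$$
This factor cancels in the ratio of the two characteristic functions. The phase of the ratio is analytic near zero, with slope $2\pi(\mathbb ET-\mathbb ET')$. We can measure the phase wherever $|\Phi_a|$ is not too small, and then recover the slope by fitting a polynomial.

The following definition says that such frequencies can be found in every short interval. Put $\omega=1/(12\pi M)$. An environment is **$(s,C_0)$-rough** if, for all integers $L\ge C_0$ and $h\le L$, all $a\in A^h$, and every closed interval $I\subset[-\omega,\omega]$ of length $2\omega/L$,
$$\max_{x\in I}|\Phi_a(x)|\ge\gamma^{sh}\exp(-C_0\log^2L).\tag{3}$$

### 3.1 The FOLP algorithm

Set
$$m=\lceil\log_2n\rceil,\qquad L=4m^2,\qquad\tau_N=5\sqrt{\frac{\log n}N},$$
and split $[-\omega,\omega]$ into $L$ closed intervals $I_1,\dots,I_L$ of equal length.

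The algorithm is given in Figure 2. Its subroutine looks for usable frequencies in the data, and falls back on empirical means if it finds none. The main loop eliminates sequences level by level. It scores each candidate by a telescoping sum of comparisons, so that comparisons near the root serve many candidates at once.

> **Compare$(u,u',t,\varepsilon)$**, for plans with $u_{1:t}=u'_{1:t}$. For $N=1,2,4,\dots$:
>
> (1) Play $u$ and $u'$, $N$ times each. Let $\hat\varphi(x)$ and $\hat\varphi'(x)$ be the averages of $e(x\beta^tR)$ over these two new samples.
>
> (2) If $2M\tau_N\le\varepsilon$, return the difference of the two empirical means.
>
> (3) For each $i$, choose $x_i\in I_i$ maximizing $\min(|\hat\varphi|,|\hat\varphi'|)$. Let $\hat\rho$ be the smallest of these $L$ maxima. If $30L\varepsilon_t\tau_N\le\varepsilon\hat\rho$, find a real polynomial $P$ of degree at most $m$ minimizing
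> $$\max_i\big|P(x_i)-\operatorname{Arg}\big(\hat\varphi(x_i)/\hat\varphi'(x_i)\big)\big|,$$
> and return $\frac{\gamma^t}{2\pi}\frac{dP}{dx}(0)$.
>
> **FOLP.** Let $S_0=\{\emptyset\}$. For each stage $h=1,2,\dots$ with $\beta^h\le n$, until the budget runs out:
>
> (1) The candidates are the sequences $c\in S_{h-1}A$. For each prefix $a$ of a candidate, let $u_a$ be the plan $c111\cdots$, where $c$ is the lexicographically first candidate extending $a$.
>
> (2) For each such prefix $a$ of length $t+1\ge1$, compute $\hat\Delta(a)=\text{Compare}\big(u_a,u_{a_{1:t}},t,\varepsilon_h/(2h)\big)$.
>
> (3) Give each candidate $c$ the score $\sum_{t=1}^h\hat\Delta(c_{1:t})$. Let $S_h$ be the set of candidates whose score is within $2\varepsilon_h$ of the highest.
>
> Recommend the first action of any sequence in the last completed $S_h$ (any action if no stage was completed).

Figure 2: Fourier Open Loop Planning.

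### 3.2 Main result

**Theorem 3 (Main Result)** *On $\mathcal E(d,B)$, FOLP satisfies $\mathbb Er_n=\tilde O(n^{-1/(d+2)})$. If the environment is also $(s,C_0)$-rough, then*
$$\mathbb Er_n\le n^{-1/\max(2,\;d+2s)}\exp\big(O((\log\log n)^2)\big).$$
*The constants depend only on $\gamma,K,d,B,s$ and $C_0$.*

Thus $s$ interpolates between the rate of OLOP ($s=0$) and that of HOO ($s=1$). For some discount factors, roughness holds for all discrete environments at once.

**Theorem 4**

*(i) If $\beta$ is an irrational Pisot number or a Salem number, then for each $q$ there is $C_0$ such that every $q$-discrete environment is $(0,C_0)$-rough.*

*(ii) If $\gamma\in(1/2,1/\sqrt3)$ is transcendental and $s>(\log2-\frac14)/\log\beta$, then there is $C_0$ such that every Bernoulli environment is $(s,C_0)$-rough. One may always take $s=0.81$.*

Combining the four theorems gives the following.

**Corollary 5** *In case (i), for all $q$, all $d\in[0,D]$ and all large enough $B$, the minimax simple regret on $\mathcal E_q(d,B)$ is $n^{-1/\max(2,d)+o(1)}$.*

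*For all $\gamma\in(1/2,1/\sqrt3)$ outside a set of Hausdorff dimension zero, the minimax simple regret over Bernoulli environments is $\Omega(n^{-1/(D+c(\gamma))})$ and at most $n^{-1/(D+1.62)+o(1)}$.*

**Remark 2** *Infinite episodes and exact arithmetic are not needed. Suppose that every episode is cut at a fixed depth $h=O(\log n)$ with $\varepsilon_h\le n^{-4}$, and that independent uniform noise on $[0,n^{-2}]$ is added to the return. Empirical means and characteristic functions then move by $O(1/n)$, which fits in the slack of Lemma 6, so Theorem 3 still holds. The lower bounds also hold, because with this noise the truncation changes the law of the whole transcript by at most $1/n$ in total variation.*

**Remark 3** *The proof of Theorem 3 bounds $V-V(c)$ for every surviving sequence $c$. Hence FOLP also returns a whole plan of length of order $\log n$ with the same guarantee.*

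## 4 Discussion

Figure 3 shows how the minimax rate moves back and forth as $\gamma$ increases.

| Discount factor | Exponent $\alpha$ in $n^{-1/\alpha+o(1)}$ |
|---|---|
| $\gamma<1/2$ | $D$ |
| almost every $\gamma\in(1/2,1/\sqrt3)$ | between $D+c(\gamma)$ and $D+1.62$ |
| inverse of the golden ratio, $\gamma\approx0.618$ | $D$ |
| $\gamma=2^{-1/4}\approx0.841$ | $D+2$ |
| inverse of Lehmer's Salem number, $\gamma\approx0.850$ | $D$ |
| almost every $\gamma\ge0.96$ | $D+2$ |

Figure 3: Minimax rates from returns with Bernoulli rewards, when $K\gamma^2\ge1$. If every reward is observed, the exponent is $D$ throughout.

**Comparison with planning and bandit algorithms:** OLOP was refined by Leurent and Maillard (2019), who tightened its confidence bounds, and by Bartlett et al. (2019), who adapt to the ranges of the rewards and of the noise. Both use individual rewards. The lower bounds for bandits in metric spaces choose the payoff distribution freely, so they do not cover payoffs that are discounted sums of independent discrete rewards. Corollary 5 shows that their exponent can be wrong for such payoffs.

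The outer loop of FOLP combines successive elimination (Even-Dar et al., 2006) with chaining along the tree, which is implicit in OLOP and explicit in Cesa-Bianchi et al. (2017). Dividing empirical characteristic functions to remove an unknown noise is a classical idea in deconvolution (Diggle and Hall, 1993).

**Comparison with trajectory feedback:** Efroni et al. (2021) study tabular reinforcement learning from episode totals. Chen et al. (2025) separate outcome feedback from per-step feedback under function approximation, and Ren and Xie (2026) treat the offline case. These works concern finite horizons and structured classes of models. We are not aware of an earlier planning rate that depends on the arithmetic of $\gamma$.

**Comparison with Bernoulli convolutions:** With fair coin rewards, the law of $R$ is a Bernoulli convolution; see Peres et al. (2000) for a survey. Erdős (1939) showed that its Fourier transform does not tend to zero in the Pisot case, and Kahane (1971) that it has no power decay in the Salem case. Theorem 4(i) builds on their use of the trace. Planning needs a stronger statement, because the environment chooses a different distribution at each depth and can place zeros at any frequency fixed in advance. We therefore find large values in every short interval, uniformly over these choices.

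Theorem 4(ii) uses Riesz products (Zygmund, 1959). The lower bounds use the smoothness results quoted in Appendix C, an observation of Wintner (1935) for $\gamma=2^{-1/k}$, and the splitting of digits of Shmerkin (2014). The identity used for rational $\gamma$ is in the spirit of Dai et al. (2007).

**The role of independence:** Theorem 4 uses the independence of the rewards given the actions. Without it, the bandit rate is minimax optimal for every $\gamma>1/2$, even with rewards in $\{0,1\}$.

To see this, put $c=(M-1)/2>0$ and draw a hidden state $z_0$ from a smooth density supported in $[c,c+1]$. Let $Y_t=\mathbb 1\{\beta z_{t-1}>c+1\}$ and $z_t=\beta z_{t-1}-Y_t$. Since $\beta(c+1)\le c+2$, the state stays in $[c,c+1]$, and the return is $z_0$. After one special sequence of length $H$, emit instead the digits of an expansion of $z_H+c\in[0,M]$ in base $\beta$. The return becomes $z_0+c\gamma^H$. Lemma 12 and (8) then give $\Omega(n^{-1/(D+2)})$.

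**Open questions:** (i) We have not determined the exact exponent in the second row of Figure 3. (ii) We do not know the rate for Bernoulli rewards at a specific rational such as $\gamma=0.9$, where Theorem 1 needs $q\ge28$. (iii) Are irrational Pisot numbers and Salem numbers the only values of $\beta$ for which returns suffice on every grid? (iv) Can the factor $\exp(O((\log\log n)^2))$ be made polylogarithmic?

## Appendix A. Proof of Theorem 3

Lemma 6 defines an event of high probability. On this event, Lemma 7 bounds the error and the cost of a comparison, and Lemma 8 controls the surviving sequences. The theorem follows by adding up the costs. We assume throughout that $n$ is large.

Consider a sample of $N$ returns of a plan $u$, drawn by Compare with parameter $t$, and let $\varphi(x)=\mathbb E\,e(x\beta^tR)$. Call the sample *accurate* if its mean is within $M\tau_N$ of $v(u)$ and $\sup_{|x|\le\omega}|\hat\varphi(x)-\varphi(x)|\le\tau_N$. Let $\mathcal G$ be the event that all completed samples are accurate.

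**Lemma 6** $\mathbb P(\mathcal G)\ge1-O(n^{-3})$.

**Proof:** Condition on the past at the start of a sample. Take a grid of $2n^2+1$ points in $[-\omega,\omega]$ with mesh $\omega/n^2$. By Hoeffding's inequality, with probability $1-O(n^{-4})$ the real and imaginary parts of $\hat\varphi-\varphi$ are at most $\sqrt{12\log n/N}$ in absolute value on the whole grid.

Since $\beta^t\le n$, both functions are Lipschitz with constant $2\pi Mn=n/(6\omega)$. Using $N\le n$, we get
$$\sup_{|x|\le\omega}|\hat\varphi-\varphi|\le\sqrt{24\log n/N}+\frac1{3n}\le\tau_N.$$
The empirical mean is within $M\tau_N/2$ of $v(u)$ with probability $1-O(n^{-4})$, again by Hoeffding's inequality. There are at most $n$ samples, so a union bound concludes. ■

**Lemma 7** *Assume $\mathcal G$, and consider a call Compare$(u,u',t,\varepsilon)$ with common prefix $a\in A^t$ and $\varepsilon\le\varepsilon_t$.*

*(a) Its output is within $\varepsilon$ of $v(u)-v(u')$.*

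*(b) It requests $O(\varepsilon^{-2}\log n)$ episodes.*

*(c) If $\max_{I_i}|\Phi_a|\ge\rho$ for all $i$, it requests $O\big(L^2(\varepsilon_t/\varepsilon)^2\rho^{-2}\log n\big)$ episodes.*

**Proof:** Step (2) gives (b), and it gives (a) if the call ends there.

We have $\varphi=\Phi_a\varphi_T$ and $\varphi'=\Phi_a\varphi_{T'}$, where $\varphi_T(z)=\mathbb E\,e(zT)$ and $T,T'\in[0,M]$ are the rescaled tails. For complex $|z|\le2\omega$,
$$|\varphi_T(z)-1|\le\exp(4\pi\omega M)-1=\exp(1/3)-1<0.4,\tag{4}$$
and the same holds for $T'$. So $G=\operatorname{Log}\varphi_T-\operatorname{Log}\varphi_{T'}$ is analytic on this disc, with $|G|\le2$.

For real $x$, put $\psi(x)=\operatorname{Im}G(x)$, and let $P_*$ be the Taylor polynomial of $\psi$ of degree $m$ at zero. Cauchy's estimates give $|\psi-P_*|\le2^{1-m}\le\tau_N$ on $[-\omega,\omega]$. Moreover,
$$\frac{\gamma^t}{2\pi}\frac{dP_*}{dx}(0)=\gamma^t(\mathbb ET-\mathbb ET')=v(u)-v(u').$$

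Suppose that the call ends in step (3), and put $\eta=\tau_N/\hat\rho$. Then $\tau_N\le\eta\le1/(30L)$. At each $x_i$, the ratios $\varphi/\hat\varphi$ and $\varphi'/\hat\varphi'$ are within $\eta$ of 1. In particular $\Phi_a(x_i)\ne0$, so $\varphi/\varphi'=\exp G$ there. Each of the two ratios has argument at most $2\eta$ in absolute value. Since $|\psi|+4\eta<\pi$, it follows that
$$\big|\operatorname{Arg}\big(\hat\varphi(x_i)/\hat\varphi'(x_i)\big)-\psi(x_i)\big|\le4\eta.$$
Thus $P_*$ fits the measured phases within $5\eta$, and so does the minimizer $P$. The polynomial $W=P-P_*$ therefore satisfies $|W(x_i)|\le10\eta$ for all $i$.

Let $\|W\|_\infty$ be the maximum of $|W|$ on $[-\omega,\omega]$. Markov's inequality for polynomials gives $|dW/dx|\le(m^2/\omega)\|W\|_\infty$ on this interval. Every point is within $2\omega/L$ of some $x_i$, so
$$\|W\|_\infty\le10\eta+\frac{2m^2}L\|W\|_\infty.$$
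As $L=4m^2$, we obtain $\|W\|_\infty\le20\eta$. The error of the output is then at most
$$\frac{\gamma^t}{2\pi}\cdot\frac{m^2}\omega\cdot20\eta=30L\varepsilon_t\eta\le\varepsilon,$$
which proves (a).

For (c), inequality (4) gives $\hat\rho\ge0.6\rho-\tau_N$. Once $\tau_N\le\varepsilon\rho/(60L\varepsilon_t)$, we have $\hat\rho\ge\rho/2$ and the test in step (3) succeeds. Since $N$ doubles at each iteration, the total cost is of the order of the last $N$. ■

**Lemma 8** *On $\mathcal G$, each completed set $S_h$ contains a prefix of an optimal plan, and $S_h\subset\mathcal I_h$.*

**Proof:** An optimal plan exists by compactness. By induction, assume that its prefix $c^*$ of length $h$ is a candidate. By Lemma 7(a) and telescoping, the score of each candidate $c$ is within $\varepsilon_h/2$ of $v(u_c)-v(u_\emptyset)$.

Since $v(u_{c^*})\ge V-\varepsilon_h$, no score exceeds that of $c^*$ by more than $2\varepsilon_h$. Hence $c^*\in S_h$. Conversely, any $c\in S_h$ satisfies $V(c)\ge v(u_c)\ge v(u_{c^*})-3\varepsilon_h\ge V-4\varepsilon_h$. ■

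We now add up the costs on $\mathcal G$ in a rough environment. Let $\alpha=\max(2,d+2s)$. Below, $\Lambda_1$ and $\Lambda$ denote quantities of the form $\exp(O((\log\log n)^2))$.

By Lemma 8, stage $h$ makes at most $KB\beta^{dt}$ calls with parameter $t<h$, and each of them has $\varepsilon_t/\varepsilon=2h\beta^{h-t}$. Since $h\le\log n/\log\beta\le L$, condition (3) allows us to take $\rho=\beta^{-st}\exp(-C_0\log^2L)$ in Lemma 7(c). As $\log L=O(\log\log n)$, the first $H$ stages request at most
$$\Lambda_1\sum_{h\le H}\sum_{t<h}\beta^{dt+2(h-t)+2st}\le\Lambda\beta^{\alpha H}$$
episodes.

Take the largest $H$ with $\Lambda\beta^{\alpha H}\le n$. Then stage $H$ is completed on $\mathcal G$, and Lemmas 6 and 8 give
$$\mathbb Er_n\le4\varepsilon_H+O(n^{-3})=O\big((\Lambda/n)^{1/\alpha}\big).$$
Without roughness, Lemma 7(b) bounds the same cost by $\tilde O(\beta^{(d+2)H})$, which gives the first claim of the theorem. ■

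## Appendix B. Proof of Theorem 4

Fix $a\in A^h$ with $h\le L$, and an interval $I$ as in (3). We index the factors of $\Phi_a$ by $j=h-t\in\{0,\dots,h-1\}$. The constants $C,C_1,C_2$ depend only on $\gamma$, $q$ and $s$, and $L$ is large in terms of them.

### B.1 Pisot and Salem numbers

Let $\beta_1=\beta,\beta_2,\dots,\beta_g$ be the conjugates of $\beta$. For $w\in\mathbb Z[\beta]$, write $w_1=w,w_2,\dots,w_g$ for the corresponding conjugates of $w$. Let $U=\{i:|\beta_i|\ge1\}$. Then $|U|\le g-1$: this is clear for an irrational Pisot number, and a Salem number has the conjugate $1/\beta$.

**Lemma 9** *There is $w\in\mathbb Z[\beta]$ such that $\gamma L^{-2}<w\le L^{-2}$, $|w_i|\le L^{-4}$ whenever $|\beta_i|=1$, and $|w_i|\le L^{C_1}$ for all $i$.*

**Proof:** Consider the $(N+1)^g$ distinct numbers $\lambda=\sum_{l<g}c_l\beta^l$ with $c_l\in\{0,\dots,N\}$. Since $U$ is closed under complex conjugation, the vectors $(\lambda_i)_{i\in U}$ lie in a ball of radius $CN$ in a real space of dimension at most $g-1$. This ball is covered by $(CNL^4)^{g-1}$ sets of diameter $L^{-4}$.

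For a suitable $N=O(L^{4(g-1)})$, two of the vectors fall in the same set. Their difference gives a nonzero $\lambda\in\mathbb Z[\beta]$ with $|\lambda_i|\le L^{-4}$ for $i\in U$ and $|\lambda_i|\le L^{C_1}$ for all $i$.

Take $w=\pm\beta^l\lambda$, choosing the sign and $l\ge0$ so that $w\in(\gamma L^{-2},L^{-2}]$. This does not increase the modulus of any other conjugate. ■

We look for a good frequency of the form $x=qkw$ with $k\in\mathbb Z$. At such a point, the $j$th factor of $\Phi_a$ equals $f_j(e(kw\beta^j))$, where $f_j(z)=\mathbb E\,z^{qY_{h-j}}$. This is a polynomial of degree at most $q$ with $f_j(1)=1$.

Choose $J=O(\log L)$ such that $L^{C_1}|\beta_i|^J\le L^{-4}$ for all $i\notin U$. Since $qw\le qL^{-2}$ and $I$ has length $2\omega/L$, there is a set $\mathcal K$ of $qJ+1$ consecutive integers $k$ with $qkw\in I$. All of them satisfy $|k|\le\omega\beta L^2$.

*The factors with $j\ge J$.* The trace $\sum_ikw_i\beta_i^j$ is an integer. Therefore
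$$\|kw\beta^j\|\le|k|\sum_{i\ge2}|w_i||\beta_i|^j\le CL^{-2}.$$
Each such factor has modulus at least $1-2\pi qCL^{-2}$. There are at most $L$ of them, so their product has modulus at least $1/2$, for every $k\in\mathcal K$.

*The factors with $j<J$.* If $w\beta^j$ is rational, then it is an integer, and the factor equals 1.

Otherwise, take distinct $k,k'\in\mathcal K$, and let $p$ be the integer nearest to $(k-k')w\beta^j$. Then $(k-k')w\beta^j-p$ is a nonzero algebraic integer whose conjugates have modulus at most $L^C$. Its norm is a nonzero integer, so
$$\|(k-k')w\beta^j\|\ge\zeta:=L^{-C_2}.$$
Hence the points $e(kw\beta^j)$, $k\in\mathcal K$, are at mutual distance at least $4\zeta$. Each root of $f_j$ is within $\zeta$ of at most one of them.

Discard the corresponding values of $k$, for all roots and all such $j$. At most $qJ$ values are discarded, so some $k\in\mathcal K$ remains. For this $k$ and $z=e(kw\beta^j)$, taking products over the roots $\theta$ of $f_j$,
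$$|f_j(z)|=\prod_\theta\frac{|z-\theta|}{|1-\theta|}\ge\prod_\theta\frac{|z-\theta|}{|z-\theta|+2}\ge\Big(\frac\zeta3\Big)^q.$$

Altogether, $|\Phi_a(qkw)|\ge\frac12(\zeta/3)^{qJ}\ge\exp(-C\log^2L)$. This proves (i). ■

### B.2 Transcendental discount factors

Here $\beta^2>3$. We average $\log|\Phi_a|$ against a probability measure that is concentrated on $I$ and favors large values of every second factor. Put
$$c=1-\frac2{\beta^2-1}\in(0,1),\qquad J=\Big\lceil\frac{2\log L}{\log\beta}\Big\rceil,\qquad\Delta=\frac{c\beta^J}2,$$
and let $\mathcal J$ be the set of even integers in $[J,h)$.

For $\sigma\in\{-1,0,1\}^{\mathcal J}$, write $\lambda_\sigma=\sum_i\sigma_i\beta^i$, and let $|\sigma|$ be the number of nonzero entries. If $i$ is the largest index at which $\sigma$ and $\sigma'$ differ, then
$$|\lambda_\sigma-\lambda_{\sigma'}|\ge c\beta^i\ge2\Delta.\tag{5}$$

Let $\chi$ be the probability density proportional to $(\sin(\pi x/2)/x)^4$. The Fourier transforms of $\chi$ and of $x^2\chi$ vanish outside $(-1,1)$. With $x_0$ the midpoint of $I$, define
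$$Q(dx)=\Delta\,\chi(\Delta(x-x_0))\prod_{j\in\mathcal J}\big(1+\cos2\pi x\beta^j\big)\,dx,\qquad\hat Q(y)=\int e(xy)\,Q(dx).$$

**Lemma 10** *$Q$ is a probability measure with $Q(I)\ge1-1/L$, and $\hat Q(\beta^j)=1/2$ for $j\in\mathcal J$. Moreover, $\hat Q(y)=0$ unless $|y-\lambda_\sigma|<\Delta$ for some $\sigma$. In that case $\sigma$ is unique and $|\hat Q(y)|\le2^{-|\sigma|}$.*

**Proof:** The product expands as $\sum_\sigma2^{-|\sigma|}e(-x\lambda_\sigma)$. By (5), at most one term contributes to $\hat Q(y)$. This gives $\hat Q(0)=1$ and the other claims on $\hat Q$.

For the same reason, only $\sigma=0$ contributes to $\int(x-x_0)^2\,Q(dx)$, which is therefore $O(\Delta^{-2})=O(L^{-4})$. Chebyshev's inequality gives $Q(\mathbb R\setminus I)=O(L^{-2})$. ■

Define $E_j=\sum_{k\ge1}|\hat Q(k\beta^j)|/k$, where the term $k=1$ is omitted if $j\in\mathcal J$.

**Lemma 11** *For every $\delta>0$, we have $\sum_{j<h}E_j\le\delta h+C_\delta\log^2L$, where $C_\delta$ depends only on $\gamma$ and $\delta$.*

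**Proof:** We first show that for $N\ge1$,
$$\sum_{k\le N}|\hat Q(k\beta^j)|\le C\max(1,\beta^{J-j})\,N^{2/3}.\tag{6}$$
A nonzero term corresponds to some $\sigma$ with $|k\beta^j-\lambda_\sigma|<\Delta$. It is at most $2^{-|\sigma^+|}$, where $\sigma^+$ is the restriction of $\sigma$ to the indices $i\ge j$. A given $\sigma^+$ is compatible with at most $C\max(1,\beta^{J-j})$ values of $k$.

By (5), the largest nonzero index $i$ of $\sigma$ satisfies $c\beta^i\le N\beta^j+\Delta$, and hence $\beta^{i-j}\le2N/c$. So $\sigma^+$ is supported on a fixed set of $p\le1+\log(2N/c)/\log\beta^2$ indices. The sum of $2^{-|\sigma^+|}$ over all such $\sigma^+$ is $2^p$, which is at most $CN^{2/3}$ because $\beta^2>3$. This proves (6).

For $j<J$, use $|\hat Q|\le1$ when $k\le\beta^{3J}$, and apply (6) on dyadic blocks beyond that point. This gives $E_j\le CJ$. For $j\ge J$, (6) shows that $E_j\le C$, and that the terms with $k>k_0$ contribute at most $Ck_0^{-1/3}$.

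Now fix $k$. We claim that $\hat Q(k\beta^j)\to0$ as $j-J\to\infty$, uniformly in the other parameters, unless $k=1$ and $j$ is even. Suppose not. By Lemma 10, there is then a sequence of parameters, with $j$ of fixed parity, along which $|\sigma|$ is bounded and
$$\Big|k-\sum_i\sigma_i\beta^{i-j}\Big|<\Delta\beta^{-j}\to0.$$
The exponents $i-j$ are bounded above, as shown before. Along a subsequence, the number of terms and their signs are constant, and each exponent is either constant or tends to $-\infty$. In the limit, $k$ is a finite signed sum of distinct powers $\beta^l$ with $l\equiv j\pmod2$. Since $\beta$ is transcendental, this forces $k=1$ and $j$ even, which proves the claim.

Consequently $E_j\le\delta$ whenever $J+J_\delta\le j<h$, for some $J_\delta$ depending only on $\gamma$ and $\delta$. The remaining indices contribute at most $CJ^2+CJ_\delta$. ■

The $j$th factor of $\Phi_a$ has modulus $F_j(x)=|1+z_je(x\beta^j)|/(1+z_j)$ for some $z_j\in[0,1]$. We have the expansion
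$$\log F_j(x)=-\log(1+z_j)+\sum_{k\ge1}\frac{(-1)^{k+1}z_j^k}k\cos(2\pi kx\beta^j).$$
It converges in $L^2$ over a period, and hence in $L^1(Q)$, because $Q$ has a bounded density that is $O(x^{-4})$ at infinity. By Lemma 10,
$$\int\log F_j\,dQ\ge-\log(1+z_j)+\frac{z_j}2\mathbb 1\{j\in\mathcal J\}-E_j\ge-\log2+\frac12\mathbb 1\{j\in\mathcal J\}-E_j.$$
The last step uses that $z/2-\log(1+z)$ decreases on $[0,1]$.

Now sum over $j$, using $|\mathcal J|\ge(h-J-1)/2$ and Lemma 11 with $\delta=s\log\beta-\log2+\frac14>0$. This gives
$$\int\log|\Phi_a|\,dQ\ge-sh\log\beta-C\log^2L.$$
Since $\log|\Phi_a|\le0$, the left side is at most $Q(I)\max_I\log|\Phi_a|$. As $Q(I)\ge1-1/L$ and $h\le L$, dividing by $Q(I)$ only changes the constant $C$. This proves (3).

Finally, $(\log2-\frac14)/\log\sqrt3<0.81$, which completes the proof of (ii). ■

## Appendix C. Proofs of Theorems 1 and 2

Both proofs hide a bonus at one sequence of depth $H$. The next lemma is a standard change of measure in the style of Auer et al. (2002).

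**Lemma 12** *Let $W\subset A^H$ contain $w\ge1$ sequences starting with each action. Let $v_0$ be a continuous function on plans, and let $P_0,P_1$ be laws on $\mathbb R$. Suppose that for each $a\in W$ there is an environment in which:*

- *$R-v_0(u)$ has law $P_1$ if $u_{1:H}=a$, and law $P_0$ otherwise;*
- *every first action other than $a_1$ has regret at least $\delta$.*

*If $\mathrm{TV}(P_0^{\otimes n_0},P_1^{\otimes n_0})\le1/8$ for $n_0=\lfloor8n/w\rfloor$, then any agent has $\mathbb Er_n\ge\delta/4$ in one of these environments.*

**Proof:** Consider the reference experiment in which $R-v_0(u)$ always has law $P_0$. Some action $i$ is recommended with probability at most $1/2$. For some $a\in W$ starting with $i$, the number $T_a$ of episodes beginning with $a$ has expectation at most $n/w$. By Markov's inequality, the event $F=\{a(n)\ne i,\ T_a\le n_0\}$ has probability at least $3/8$.

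Generate the observations from two independent i.i.d. lists, the second being used for episodes that begin with $a$. The event $F$ depends on the second list only through its first $n_0$ entries. So changing the law of that list from $P_0$ to $P_1$ leaves $F$ with probability at least $1/4$. On $F$, the regret is at least $\delta$. ■

We use three published facts. We write $\varphi_X(\xi)=\mathbb E\,e(\xi X)$.

**(F1)** (Erdős and Kahane; see Shmerkin, 2014, Proposition 2.2.) For $\lambda\in(0,1)$ outside a set of Hausdorff dimension zero, there is $\delta>0$ with the following property. For all large $N$ and all $x\in[1,1/\lambda]$, at least $\delta N$ indices $0\le j<N$ satisfy $\|x\lambda^{-j}\|\ge\delta$. Omitting one index lowers this count by at most one. Hence there are $C$ and $\alpha\in(0,1)$ such that
$$\prod_{j\ge1,\ j\ne j_0}|\cos(\pi\xi\lambda^j)|\le C(1+|\xi|)^{-\alpha}\quad\text{for all }\xi\text{ and }j_0.\tag{7}$$

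**(F2)** (Peres and Schlag, 2000; see also Peres et al., 2000.) Let $X=\sum_{j\ge0}\lambda^jZ_j$ with independent fair coins $Z_j$. For almost every $\lambda\in(1/2,2^{-2/3})$, we have $\int|\varphi_X(\xi)|^2|\xi|^{2\sigma}d\xi<\infty$ for all $\sigma\ge0$ such that $\lambda^{1+2\sigma}>1/2$.

**(F3)** Call a series $\sum_{j\ge0}\lambda^jZ_j$ with digits in a finite set *exponentially separated* if, for some $\eta>0$ and infinitely many $h$, distinct digit strings of length $h$ give partial sums at distance at least $\eta^h$. With digits $\{0,1\}$, this holds for all $\lambda\in(1/2,1)$ outside a set of Hausdorff dimension zero (Hochman, 2014). If a series $X$ is exponentially separated and its digits are independent and uniform on at least $1/\lambda$ values, then its law has correlation dimension one (Shmerkin, 2019, Theorem 6.6). That is, $\int|\varphi_X(\xi)|^2(1+|\xi|)^{-\alpha}d\xi<\infty$ for all $\alpha>0$.

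**Lemma 13** *In each of the cases (a), (b), (c) of Theorem 1, there are an integer $k\ge1$ and independent variables $Z_t\in\{0,\dots,q\}$ such that $Z_t\le q-1$ whenever $k$ divides $t$, and $X=\sum_{t\ge1}\gamma^tZ_t$ has a density with Lipschitz derivative on $\mathbb R$.*

**Proof:** A sum of three independent uniform variables on intervals has such a density, and adding an independent variable preserves this property. The condition $\int\xi^2|\varphi_X(\xi)|\,d\xi<\infty$ is also sufficient.

(a) Write $\gamma=b/\ell$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. After centering, a uniform variable on $\{0,\dots,j-1\}$ has characteristic function $\operatorname{sinc}(jx)/\operatorname{sinc}x$. Put $x_t=\xi\gamma^t$, so that $\ell x_t=bx_{t-1}$. Telescoping gives
$$\prod_{t\ge1}\frac{\operatorname{sinc}(\ell x_t)}{\operatorname{sinc}x_t}=\operatorname{sinc}(\xi)\prod_{t\ge0}\frac{\operatorname{sinc}(bx_t)}{\operatorname{sinc}x_t}.$$
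So a discounted sum of uniform digits in $\{0,\dots,\ell-1\}$ has the law of a uniform variable on a unit interval plus an independent variable. Let each $Z_t$ be a sum of three such digits, and take $k=1$.

(b) Take $k=1$, and let $Z_t$ be binomial with parameters $q-1$ and $1/2$. By (7), $|\varphi_X(\xi)|=O(|\xi|^{-\alpha(q-1)})$. This is enough when $\alpha(q-1)>3$.

(c) Let $Z_t=0$ when $k$ divides $t$, and let $Z_t$ be a fair coin otherwise. Then $X$ is a sum of $k-1$ independent rescaled copies of the Bernoulli convolution with parameter $\lambda=\gamma^k$. If $\gamma=2^{-1/k}$ with $k\ge4$, these copies are uniform and we are done.

If $\gamma\ge0.96$, then $\log\beta<\log(0.629/0.603)$. So $\gamma^k\in[0.603,0.629]$ for some $k$, and necessarily $k\ge12$. Since $0.603^{15/11}>1/2$ and $0.629<2^{-2/3}$, fact (F2) applies with $\sigma=2/11$ for almost every such $\gamma$.

Let $\varphi$ be the characteristic function of one copy. As the law has compact support, $\varphi$ equals its own convolution with a Schwartz function. The Cauchy–Schwarz inequality then gives $|\varphi(\xi)|=O(|\xi|^{-2/11})$. Bound nine factors of $\varphi_X$ in this way, and apply Cauchy–Schwarz and (F2) to two others. This yields $\int\xi^2|\varphi_X(\xi)|\,d\xi<\infty$. ■

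Let $f$ be a compactly supported density whose derivative is Lipschitz. Nonnegativity implies $(df/dx)^2\le Cf$, so $\sqrt f$ is Lipschitz. The squared Hellinger distance between $f$ and its shift by $\delta$ is therefore $O(\delta^2)$. Squared Hellinger distance is subadditive on products, so
$$\mathrm{TV}\big(f^{\otimes n_0},f(\cdot-\delta)^{\otimes n_0}\big)\le C\delta\sqrt{n_0}.\tag{8}$$

**Proof of Theorem 1:** Build a tree $\mathcal T$ by allowing, at each depth, either all $K$ actions or only action 1. Choose these depths so that $|\mathcal T\cap A^h|=K^{1+\lfloor(h-1)d/D\rfloor}$ for all $h\ge1$. Then all first actions are allowed, and
$$\beta^{d(h-1)}\le|\mathcal T\cap A^h|\le K\beta^{d(h-1)}.$$

Take $k$ and $(Z_t)$ from Lemma 13, and let $H$ be a multiple of $k$. For $a\in W=\mathcal T\cap A^H$, define an environment by $Y_t=(Z_t+b_t)/q$, where the bonus is
$$b_t=\begin{cases}\mathbb 1\{u_{1:H}=a\}&\text{if }t=H,\\ \mathbb 1\{u_{1:t}\in\mathcal T\}&\text{if }k\text{ divides }t\text{ and }t\ne H,\\ 0&\text{otherwise.}\end{cases}$$

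A branch of $\mathcal T$ through $a$ collects every bonus, and missing the bonus at time $t$ costs $\gamma^t/q$. A plan that leaves $\mathcal T$ misses a bonus within $k$ steps. So there is a constant $j$ such that, for $h>j$, each element of $\mathcal I_h$ has its prefix of length $h-j$ in $\mathcal T$. Hence the environment belongs to $\mathcal E_q(d,B)$ with $B=K^{j+1}$.

Apply Lemma 12, with $v_0(u)=\sum_{t\ne H}\gamma^tb_t/q$, with $P_0$ the law of $X/q$, and with $P_1$ its shift by $\delta=\gamma^H/q$. We have $w\ge\beta^{d(H-1)}/K$. By (8), the condition of the lemma holds once $\beta^{(d+2)H}\ge Cn$. The smallest such multiple $H$ of $k$ gives (2).

For (1) with $d\ge2$, use the same environments with $Z_t=0$ and $k=1$. Take the smallest $H$ for which $w>8n$. Then $n_0=0$, and Lemma 12 gives $\Omega(n^{-1/d})$.

For (1) with $d<2$, let the first reward be Bernoulli, with mean $1/2+\delta$ for one action and $1/2$ for the others. For $t\ge2$, let $Y_t=\mathbb 1\{u_2=\dots=u_t=1\}$. These environments lie in $\mathcal E_q(0,B)$ for large $B$. Lemma 12 applies with $H=w=1$ and $\delta$ a small multiple of $n^{-1/2}$. ■

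**Proof of Theorem 2:** Exclude the values of $\gamma$ that are exceptional in (F3), and those for which some power $\gamma^k$ is exceptional in (F1). This is a countable union of sets of dimension zero. Since $\gamma>1/2$, we can fix $k$ with $2^{k-1}\gamma^k\ge1$. Let $H$ be a multiple of $k$.

For $a\in W=A^H$, let all rewards be fair coins, except that the reward at $a$ equals 1. Let $P_0$ be the law of the return of a plan that avoids $a$, and $P_1$ that of a plan through $a$. Write $\varphi_0,\varphi_1$ for their characteristic functions.

Both returns contain the independent summand $X=\sum_{k\nmid t}\gamma^tY_t$. This is a series with ratio $\gamma^k$ and $2^{k-1}$ equally likely digits. It inherits exponential separation from the full series, so (F3) applies to it.

The rewards at the multiples of $k$ other than $H$ contribute a factor bounded by (7), with $\lambda=\gamma^k$. The factors at time $H$ differ in modulus of their difference by $|\sin(\pi\xi\gamma^H)|\le(\pi|\xi|\gamma^H)^{\alpha/2}$. Therefore
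$$\int|\varphi_1-\varphi_0|^2d\xi\le C\gamma^{\alpha H}\int|\varphi_X(\xi)|^2(1+|\xi|)^{-\alpha}d\xi=O(\gamma^{\alpha H}).$$
Both laws are supported in $[0,M]$. Plancherel's theorem and the Cauchy–Schwarz inequality thus give $\mathrm{TV}(P_0,P_1)=O(\gamma^{\alpha H/2})$.

Apply Lemma 12 with $v_0=0$, $w=K^{H-1}$ and $\delta=\gamma^H/2$. Total variation is subadditive on products, so the condition of the lemma holds once $\beta^{(D+\alpha/2)H}\ge Cn$. The smallest such multiple $H$ of $k$ proves the theorem with $c(\gamma)=\alpha/2$. ■
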